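# Size Guarantees for Justifications in Definite Logic Programs: Exponential for "Why", None for "Why Not", Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

A *justification* explains the truth value of an atom in an answer set by a graph that should contain only what is relevant to that atom. The paper determines how close an efficient justifier can come to the size $k$ of the smallest such graph. For true atoms of definite programs, size $O(2^{\delta k})$ can be guaranteed in polynomial time for every fixed $\delta>0$, whereas a computable guarantee $2^{o(k)}$ is possible if and only if FPT = W[1]. For false atoms, whose justifications may contain positive cycles, no computable guarantee is possible unless FPT = W[1], even when each atom has at most two rules. Under a stronger, randomized hardness assumption on Clique, we also locate the thresholds in terms of the program size $N$. Every polynomial-time justifier returns graphs of size at least $N^{1-\varepsilon}$ for some true atoms with $k=O(\log N)$ and for some false atoms with $k=O(1)$.

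## 1 Introduction

In *answer set programming (ASP)*, a problem is described by a logic program and a solver computes its answer sets (Gelfond and Lifschitz 1988). When an atom receives an unexpected truth value, the programmer needs to know why. Pontelli, Son, and Elkhatib (2009) answered this question with *off-line justifications*, graphs in which each atom points to the literals responsible for its value. They argued that a justification is more *focused* than a trace, since it omits irrelevant rules and does not repeat work.

An atom, however, usually has many justifications, and they can differ greatly in size.

**Example 1.** Let $h\ge2$, and consider the facts $a_0$ and $b_0$ together with the rules
$$a_i\leftarrow a_{i-1},b_{i-1}.\qquad b_i\leftarrow a_{i-1},b_{i-1}.\qquad(1\le i\le h)$$
The atom $a_h$ has a justification with $2h+1$ atoms, which unfolds into a proof tree with $2^{h+1}-1$ nodes. Add a second way of deriving $a_h$, through a chain of $2^h-1$ new atoms. A justifier that minimizes proof trees prefers the chain, and returns a graph exponentially larger than necessary. □

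This raises a basic question: *if an atom has a short explanation, can a justifier find a reasonably short one?* Ground programs are large, so the useful kind of promise bounds the output by a function $g(k)$ of the optimum $k$, whatever the size $N$ of the program. We call $g$ a *guarantee*. The answer depends on the truth value of the atom.

- **Why.** For true atoms of definite programs, every exponential guarantee $O(2^{\delta k})$ is achievable in polynomial time (Theorem 1). A computable guarantee $2^{o(k)}$ is achievable if and only if FPT = W[1] (Theorem 2).
- **Why not.** For false atoms of definite programs with at most two rules per atom, some computable guarantee is achievable if and only if FPT = W[1] (Theorem 2). Cycles are responsible for the difference: on acyclic programs of this kind, exponential guarantees are again achievable (Corollary 1).
- **Thresholds.** For any fixed $C$ and $\varepsilon>0$, true atoms of definite programs with $k\le C\log N$ can be justified within size $O(N^\varepsilon)$ in polynomial time. False atoms with $k\le C$ can be justified optimally. Under a randomized hardness assumption on Clique, no single polynomial-time justifier achieves even $N^{1-\varepsilon}$ for all $C$, in either case (Theorem 3).

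The lower bounds come from one construction, an *amplifier*. This is a definite program, built from a graph, with equally many input and output atoms. If the graph has a clique of the required size, then a few inputs yield every output, each by a short derivation. Otherwise, every moderately small set of inputs yields at most half as many outputs. Placing amplifiers in sequence therefore *adds* to the size of the justification in the first case and *doubles* it in the second. For false atoms, a single amplifier can feed itself.

Proofs are collected in the Appendix.

## 2 Background

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2.

### 2.1 Logic Programs

Programs are finite and ground. A *rule* $\rho$ has an atom $head(\rho)$ and a set $body(\rho)$ of literals of the form $a$ or $\mathit{not}\ a$. The *size* of a program is $N=\sum_\rho(1+|body(\rho)|)$. A program is *acyclic* if no atom depends on itself, and *definite* if it does not use *not*. The least model of a definite program $P$ is denoted by $lm(P)$.

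For a set of atoms $I$, delete from $P$ the rules containing some $\mathit{not}\ a$ with $a\in I$, and then delete all remaining negative literals. Let $\Gamma(I)$ be the least model of this *reduct*. An *answer set* is a fixpoint of $\Gamma$. In the *well-founded model*, the true atoms form the least fixpoint $I$ of $\Gamma^2$, which satisfies $I\subseteq\Gamma(I)$. The false atoms are those outside $\Gamma(I)$ (Van Gelder 1993).

### 2.2 Justifications and Justifiers

We recall the notions of Pontelli et al. (2009). Let $M$ be an answer set of $P$. An atom is a *tentative assumption* if it occurs under *not*, is false in $M$, and is undefined in the well-founded model. An *assumption* is a set $U$ of such atoms with the following property: after the rules with heads in $U$ are deleted, the well-founded model is two-valued and equal to $M$.

The *local consistent explanations* (LCEs) of an atom $b$ w.r.t. $M$ and $U$ are as follows.

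- If $b$ is true, they are the bodies of the rules for $b$ that hold in $M$.
- If $b$ is false and $b\notin U$, they are the minimal sets of literals that are false in $M$ and meet the body of every rule for $b$.
- If $b\in U$, the only LCE is the marker *assume*.

**Definition 1 (Off-line Justification).** A *justification* of $a$ is a directed graph on a set of atoms containing $a$, with one LCE selected for each node, such that:

1. the edges leaving a node go to the atoms of its LCE, and carry the signs of the corresponding literals;
2. every node is reachable from $a$;
3. no true atom lies on a cycle of positive edges.

Its *size* is its number of nodes.

We omit the truth annotations and the three auxiliary sinks of the original definition.

For a definite program, $M=lm(P)$ and $U=\emptyset$. We write $js(P,a)$ for the smallest size of a justification of $a$. Here a justification of a true atom is acyclic and contains only true atoms. A justification of a false atom contains only false atoms and may have cycles.

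**Example 2.** All atoms are false in the program
$$p\leftarrow q,r.\qquad q\leftarrow p.\qquad r\leftarrow s.\qquad s\leftarrow t.$$
The atom $p$ has a cyclic justification on $\{p,q\}$ and an acyclic one on $\{p,r,s,t\}$. □

**Definition 2 (Support and Derivation).** Let $P$ be definite. A *support* of $a$ is a set $Q\subseteq P$ of rules with distinct heads, such that $a$ and all body atoms of $Q$ are heads in $Q$. It is a *derivation* if it can be ordered so that each body atom is the head of an earlier rule.

The justifications of a true atom correspond to its derivations without unreachable rules. Thus, $js(P,a)$ is the smallest number of rules in a derivation. Forward chaining extracts a derivation from any $Q\subseteq P$ with $a\in lm(Q)$. In an acyclic program, every support is a derivation.

**Definition 3 (Guarantee).** A *justifier* for a class of pairs $(P,a)$ is an algorithm that returns a justification of $a$. A nondecreasing function $g$ is a *guarantee* for it if the output always has size at most $g(js(P,a))$.

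### 2.3 Complexity Assumptions

The equality FPT = W[1] holds if and only if the existence of an $n$-clique in a graph with $\nu$ vertices can be decided in time $f(n)\nu^{O(1)}$ for some computable $f$ (Downey and Fellows 1995). Only Theorem 3 uses the following non-uniform, randomized strengthening of FPT ≠ W[1].

**Hypothesis RC.** There is no constant $d$ such that, for every fixed $n$, the existence of an $n$-clique can be decided by a bounded-error randomized algorithm in time $O(\nu^d)$.

## 3 Justifications with an Exponential Guarantee

Exhaustive search finds derivations with at most $c$ rules in time $N^{O(c)}$. Our justifier chains such derivations together. At each stage it disregards the rules whose bodies have become too expensive.

Let $P$ be definite and $w=4c^2$. The algorithm builds sets $\emptyset=X_0\subseteq X_1\subseteq\cdots$, and stores for each atom $b$ in them a set of rules $Q(b)$. Stage $j$, for $j=1,\dots,N$, proceeds as follows.

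1. Call a rule $\rho$ *light* if $\sum_{b\in body(\rho)\cap X_{j-1}}|Q(b)|\le 3c\,w^{j-1}$.
2. Let $P_j$ consist of the light rules, with the atoms of $X_{j-1}$ removed from their bodies.
3. Obtain $X_j$ by adding to $X_{j-1}$ every atom that has a derivation in $P_j$ with at most $c$ rules.
4. For each new atom $b$, select such a derivation. Let $Q(b)$ consist of the corresponding light rules of $P$, together with the rules of $Q(b')$ for all $b'\in X_{j-1}$ occurring in their bodies.

The justification of $a$ is extracted from $Q(a)$.

**Theorem 1.** *For every integer $c\ge1$, this algorithm is a justifier for true atoms of definite programs. It runs in time $N^{O(c)}$ and has guarantee $(4c^2)^{\lceil k/c\rceil}$.*

Since $\log(4c^2)/c$ tends to zero, every guarantee $O(2^{\delta k})$ with $\delta>0$ is achievable in polynomial time. The result extends to normal programs as long as cycles are not needed.

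**Corollary 1.** *Fix $\delta>0$ and $d$. Suppose we are given a normal program, an answer set in which each false atom heads at most $d$ rules, and an assumption. If an atom has an acyclic justification of size $k$, then one of size $O(2^{\delta k})$ can be found in polynomial time.*

## 4 Amplifiers

We now construct the programs that show Theorem 1 to be optimal. Throughout this section we fix $n\ge2$ and a simple graph with vertex set $\Sigma=\{0,\dots,\nu-1\}$, where $\nu\ge2$. Candidate cliques are words in $\Sigma^n$.

### 4.1 Separating Families

An *automaton* $A$ has a set of states with an initial state $0$, and transition maps $A_1,\dots,A_n$. On reading the symbol $x\in\Sigma$ in position $i$, it moves from state $y$ to $A_i(y,x)$. We write $A(u)$ for the state reached on the word $u$, and $A(W)=\{A(u)\mid u\in W\}$.

There are $m=\binom n2$ *tests* $B^1,\dots,B^m$, which are automata with state set $\Sigma$. The test for positions $i<j$ stores the $i$-th symbol. In position $j$ it moves to $1$ if the stored and current symbols are adjacent, and to $0$ otherwise. In all other positions it keeps its state. Thus, $u\in\Sigma^n$ lists an $n$-clique exactly when $B(u)=1$ for every test $B$.

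**Definition 4 (Separating Family).** A family $(A^t)_t$ of automata is *$K$-separating* if, for all $i\in[n]$ and all $W\subseteq\Sigma^i$ with $|W|\le K$,
$$\sum_t\bigl(|W|-|A^t(W)|\bigr)\le n^2|W|.$$

The factor $n^2$ depends neither on $K$ nor on the number of automata, which is essential below. A subfamily of a $K$-separating family is $K$-separating. We have an algebraic construction for fixed $K$, and a random one for large $K$.

**Lemma 1.** *From $n$, $K$, and $e\ge1$ one can compute a number $p_0$ and polynomial maps $\Phi_1,\dots,\Phi_n$ with integer coefficients such that the following holds. For every prime $p\ge p_0$, the transitions $A^t_i(y,x)=\Phi_i(t,y,x)$ define a $K$-separating family $(A^t)_{t\in\mathbb F_p^e}$ with alphabet $\mathbb F_p$ and state set $\mathbb F_p^{e+1}$.*

**Lemma 2.** *Take $h$ automata, each with $q\ge12hK\nu$ states, and choose all their transitions independently and uniformly at random. The family is $K$-separating with probability at least $15/16$.*

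### 4.2 The Amplifier Program

Let $D=3n^2$. The amplifier uses two families of automata:

- *taggers* $G^1,\dots,G^D$, with a common state set $Y$, where $|Y|\ge\nu$;
- *hashers* $(H^t)_{t\in T}$, with a common state set $Z$, indexed by the set of *keys* $T=[n]\times[D]\times Y$.

Each word $u$ of length $i\ge1$ determines a set of keys, its *tags*:
$$tag(u)=\{(i,j,G^j(u))\mid j\in[D]\}.$$

**Definition 5 (Amplifier).** The program $Amp$ consists of the following rules. Here $t\in T$, $i\in[n]$, $j\in[D]$, $z\in Z$, $x\in\Sigma$, $B$ is a test, $A$ is a test or a tagger, and $y$ is a state of the automaton that accompanies it.
$$
\begin{array}{lrcl}
(1)& st(t,0,0,A,0).\\
(2)& paid(t,i,z,x,j)&\leftarrow& st(t,i-1,z,G^j,y),\ in\bigl((i,j,G^j_i(y,x))\bigr).\\
(3)& st\bigl(t,i,H^t_i(z,x),A,A_i(y,x)\bigr)&\leftarrow& st(t,i-1,z,A,y),\\
&&&paid(t,i,z,x,1),\dots,paid(t,i,z,x,D).\\
(4)& out(t)&\leftarrow& st(t,n,z,B^1,1),\dots,st(t,n,z,B^m,1).
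\end{array}
$$
For $S\subseteq T$, let $Out(S)$ be the set of keys $t$ such that $out(t)$ follows from $Amp$ and the facts $in(s)$, $s\in S$.

The program is definite and acyclic. Intuitively, $st(t,i,z,A,y)$ says that a word of length $i$ with hash value $z$ leads $A$ to state $y$. Rules (2) and (3) allow a word to be extended only if the tags of the extension are among the inputs.

In the absence of a clique, $out(t)$ can be derived only by confusing two words that collide under $H^t$. If the families are separating, each word costs on average at least $2n^2$ inputs, and it produces collisions for at most $n^2$ keys. A word that lists a clique, in contrast, serves all keys at once.

**Proposition 1.**

1. *If the graph has an $n$-clique, there is a set $S^*$ of $nD$ keys such that every $out(t)$ can be derived from the facts $in(s)$, $s\in S^*$, with at most $(n+1)(m+D)+nD+1$ rules of $Amp$.*
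2. *If the graph has no $n$-clique and both families are $K$-separating, then $|Out(S)|\le|S|/2$ whenever $|S|\le K$.*

### 4.3 Stacks and Loops

Fix integers $R,r\ge1$ and a key $t_0$, and let $K=2^R$. We place amplifiers at the inner nodes of a tree of depth $r$. Theorem 2 needs only $r=1$. Larger values of $r$ make the gap almost as large as the program.

For every sequence $\sigma$ of at most $r$ keys, introduce an atom $goal_\sigma$. We write $goal$ when $\sigma$ is empty. The facts $goal_\sigma$ with $|\sigma|=r$ are called *leaves*.

The **stack program** contains the leaves and, for every $\sigma$ with $|\sigma|<r$, disjoint copies $Amp_{\sigma,1},\dots,Amp_{\sigma,R}$ of the amplifier. They are linked, for $s\in T$ and $1\le\ell<R$, by
$$in_{\sigma,1}(s)\leftarrow goal_{\sigma s}.\qquad in_{\sigma,\ell+1}(s)\leftarrow out_{\sigma,\ell}(s).\qquad goal_\sigma\leftarrow out_{\sigma,R}(t_0).$$

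The **loop program** contains the leaves and a single copy $Amp_\sigma$ for every such $\sigma$. Its links are
$$in_\sigma(s)\leftarrow out_\sigma(s),\ goal_{\sigma s}.\qquad goal_\sigma\leftarrow out_\sigma(t_0).$$

To *split* a program is to replace each rule with $l>2$ body atoms by a chain of $l-1$ rules with two body atoms each, using new atoms private to that rule.

**Definition 6 (Dual).** The *dual* of a definite program $P$ has an atom $\bar a$ for each atom $a$ of $P$, and an atom $\bar\rho$ for each rule $\rho$. Its rules are:

- $\bar a\leftarrow\bar\rho_1,\dots,\bar\rho_l$, where $\rho_1,\dots,\rho_l$ are all the rules with head $a$ (possibly none);
- $\bar\rho\leftarrow\bar b$, for each $b\in body(\rho)$.

Let $P^{why}$ be the split stack program. It is acyclic and has at most two atoms per body. Let $P^{not}$ be the dual of the split loop program. It has at most two rules per atom. Both programs are definite.

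**Proposition 2.** *There is a number $C$, computable from $n$ and $r$ alone, with the following properties.*

1. *The sizes of $P^{why}$ and $P^{not}$ lie between $|T|^r$ and $CR\,\nu\,|Y|^{r+1}|Z|$. Given the automata, the programs can be built in time polynomial in the upper bound.*
2. *Suppose the graph has an $n$-clique. Then $goal$ has a derivation in $P^{why}$ with at most $CR$ rules, at most $C$ of which are leaves. Moreover, $\overline{goal}$ is false in $P^{not}$ and has a justification of size at most $C$.*
3. *Suppose the graph has no $n$-clique and both families are $K$-separating. Then every derivation of $goal$ in $P^{why}$ contains at least $K^r$ leaves. If $\overline{goal}$ is false in $P^{not}$, all its justifications have size at least $K^r$.*

## 5 The Limits of Efficient Justifiers

### 5.1 Guarantees

Lemma 1 and Proposition 2 give the lower bounds. Their complexity assumption is also necessary.

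**Theorem 2.** *The following statements are equivalent.*

- *(a) FPT = W[1].*
- *(b) Some polynomial-time justifier for true atoms of definite programs has a computable guarantee $g(k)=2^{o(k)}$.*
- *(c) Some polynomial-time justifier for false atoms of definite programs with at most two rules per atom has a computable guarantee.*

*The equivalence persists if (b) is restricted to acyclic programs with at most two atoms per body.*

### 5.2 Thresholds

Fix $C$ and $\varepsilon>0$. By Theorem 1, true atoms of definite programs with $js(P,a)\le C\log N$ can be justified within size $O(N^\varepsilon)$ in polynomial time. Exhaustive search finds justifications of false atoms, and assumptions, of size at most $C$. In each case the algorithm depends on $C$. Under RC, an algorithm that is fixed in advance can be forced to return an almost linear-size answer.

**Theorem 3.** *Assume RC and let $0<\varepsilon<1$. For every polynomial-time algorithm performing one of the tasks below, there are a constant $C$ and inputs of arbitrarily large size $N$ on which its output has size at least $N^{1-\varepsilon}$, although the optimum satisfies the stated bound.*

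| | Task | Optimum |
|---|---|---|
| 1 | Justify a true atom of an acyclic definite program with at most two atoms per body | $\le C\log N$ |
| 2 | Justify a false atom of a definite program with at most two rules per atom | $\le C$ |
| 3 | Find an assumption, given a normal program and its unique answer set | $\le C$ |

### 5.3 Discussion

*Other forms of explanation.* In the justifications of Proposition 2, every node has at most two outgoing edges, so the lower bounds also hold when edges are counted. For true atoms, they apply to any explanation that exhibits a set of rules deriving the atom, measured by the number of rules. They also apply to efficient on-line justifiers, since the last snapshot of a complete computation consists of off-line justifications (Pontelli et al. 2009).

*Negation.* Adding $q\leftarrow\mathit{not}\ \overline{goal}$ to $P^{not}$ transfers the lower bounds for false atoms to a true atom of a stratified program with one negative literal.

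*A fixed program.* The rules of $P^{why}$ can be stored as data for
$$holds(X)\leftarrow fact(X).\qquad holds(X)\leftarrow rule(X,Y,Z),\ holds(Y),\ holds(Z).$$
This doubles the size of each justification. Hence the lower bound for true atoms in Theorem 2 holds for these two rules, with only the facts varying.

## 6 Related Work

### 6.1 Small Explanations

Justifications were developed for tabled Prolog by Roychoudhury et al. (2000) and for ASP by Pontelli et al. (2009). The surveys of Fandinno and Schulz (2019) and Eiter et al. (2026) cover later approaches. The system xASP2 (Alviano et al. 2023) minimizes a variant of assumptions by calling an ASP optimizer. Erdem and Öztok (2015) compute shortest explanation trees.

Smallest proof *trees* can be found in polynomial time (Knuth 1977). The exact minimization of proofs with sharing has been studied by Souza and Protti (2017) for AND/OR graphs, and by Alrabbaa et al. (2020) for description logics. Alekhnovich et al. (2001), using a result of Dinur and Safra (2004), showed that shortest Horn proofs are NP-hard to approximate within $2^{\log^{1-o(1)}N}$. That ratio is $N^{o(1)}$, and it does not by itself exclude even the guarantee $k^2$. Theorem 2 excludes every computable subexponential guarantee, under an assumption that it shows to be necessary.

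### 6.2 Hardness of Approximation

The closest work concerns the smallest number of inputs that satisfy a monotone circuit. Alekhnovich and Razborov (2008) and Eickmeyer et al. (2008) amplified gaps for this problem with layers of circuit copies and expanders. Marx (2013) ruled out every computable approximation ratio unless FPT = W[P]. Bounded-depth versions are studied by Chlamtáč et al. (2023) and Guruswami et al. (2026). Task 3 of Theorem 3 is a problem of this kind.

We take from these works the use of layers and self-composition, and Marx's idea that a hash function injective on a small solution prevents cheating. In the circuit problem, however, gates are free, and Marx takes a conjunction over a whole family of hash functions. A justification pays for every gate it uses, and Theorem 1 shows that total inapproximability fails for this measure on true atoms. The new step in the amplifier is to let the tags of the solution select the hash functions required of the preceding layer.

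With unboundedly many rules per atom, choosing a single negative LCE is a hitting set problem. The absence of guarantees then already follows from Karthik et al. (2019). Our restriction to two rules per atom removes this source of hardness.

Separating families are lossless expanders (see Guruswami et al. 2009) that are computed by automata. Building expanders from iterated random tables is an idea from hashing (Siegel 2004; Christiani et al. 2015). Lemma 1 uses generic polynomials and a dimension count, in the spirit of Blagojević et al. (2013). Turning a fixed-parameter algorithm into a polynomial-time approximation by a slowly growing parameter is standard (see Marx 2013).

## 7 Conclusion

We have determined which size guarantees an efficient justifier can offer for definite programs, assuming FPT ≠ W[1]. For true atoms, every exponential guarantee is possible and no computable subexponential one is. For false atoms, no computable guarantee is possible. With at most two rules per atom, the difference comes from the condition in the definition of off-line justification that allows positive cycles only among false atoms.

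Two questions remain. One is whether Theorem 3 holds under a deterministic hypothesis. The other is the best exponent of the running time for the guarantee $O(2^{\delta k})$, as a function of $\delta$.

## Appendix: Proofs

### Proof of Theorem 1

By induction on the stage, $b\in lm(Q(b))$. An atom added at stage $j$ satisfies
$$|Q(b)|\le c+c\cdot3c\,w^{j-1}\le w^j.$$
Hence $|Q(b)|\le w^j$ for every $b\in X_j$.

Take an ordered derivation of $a$ with $k=js(P,a)$ rules. Cut it into consecutive blocks $F_1,\dots,F_{\lceil k/c\rceil}$ of at most $c$ rules each. We show by induction on $j$ that the heads of $F_j$ belong to $X_j$.

Let $\rho\in F_j$. Its body atoms are heads in $F_1\cup\dots\cup F_j$. For $i<j$, block $F_i$ supplies at most $c$ of them, each with $|Q(b)|\le w^i$. Block $F_j$ supplies at most $c$ atoms that are already in $X_{j-1}$, each with $|Q(b)|\le w^{j-1}$. The total is at most
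$$c\sum_{i=1}^{j-1}w^i+c\,w^{j-1}\le3c\,w^{j-1},$$
so $\rho$ is light at stage $j$.

Removing $X_{j-1}$ from the bodies removes all heads of earlier blocks. Thus, $F_j$ becomes a derivation in $P_j$ of each of its heads, and these belong to $X_j$.

It follows that $|Q(a)|\le w^{\lceil k/c\rceil}$. Apart from polynomial work, the algorithm performs at most $N^2$ searches for a derivation with at most $c$ rules, in programs of size at most $N$. □

### Proof of Corollary 1

An LCE of a false, non-assumed atom has at most $d$ literals, so all LCEs can be listed in polynomial time. Form a definite program with one rule for each atom $b$ and each of its LCEs. The head is $b$, and the body consists of the atoms of the LCE (it is empty for *assume*). Acyclic justifications correspond to the derivations in this program without unreachable rules. Theorem 1 applies. □

### Proofs of Lemmas 1 and 2

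For $W\subseteq\Sigma^i$, let
$$Arg^t(W)=\{(A^t(u),x)\mid ux\in W\},\qquad \Lambda_i(W)=\sum_t\bigl(|Arg^t(W)|-|A^t(W)|\bigr).$$
The set $A^t(W)$ is the image of $Arg^t(W)$ under $A^t_i$. Thus, $\Lambda_i(W)$ counts the collisions caused by the last transition.

**Lemma A.1.** *If $\Lambda_i(W)\le n|W|$ for all $i\in[n]$ and all $W\subseteq\Sigma^i$ with $|W|\le K$, then the family is $K$-separating.*

**Proof.** We show by induction on $i$ that $\sum_t(|W|-|A^t(W)|)\le i\,n|W|$. The case $i=0$ is immediate. For $i\ge1$, let $W_x=\{u\mid ux\in W\}$. Then $|W|=\sum_x|W_x|$ and $|Arg^t(W)|=\sum_x|A^t(W_x)|$. Therefore
$$\sum_t\bigl(|W|-|A^t(W)|\bigr)=\sum_x\sum_t\bigl(|W_x|-|A^t(W_x)|\bigr)+\Lambda_i(W)\le(i-1)n|W|+n|W|.\qquad\square$$

**Proof of Lemma 1.** Let $V$ be the complex vector space of polynomial maps $\mathbb C^{2e+2}\to\mathbb C^{e+1}$ of degree at most $2nK+1$. We choose the maps $\Phi_i\in V$ in order. Suppose that $\Phi_1,\dots,\Phi_{i-1}$ have been chosen with integer coefficients. Over any field $\mathbb F$, they define $A^t(u)$ for words of length $i-1$, as a polynomial function of $t$ and $u$.

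*Obstructions.* A *pattern* consists of a number $\kappa\in[K]$ and $\mu=n\kappa+1$ pairs $(\alpha_l,\beta_l)\in[\kappa]^2$. There are finitely many patterns. An *instance* $\omega$ of a pattern consists of words $u_1x_1,\dots,u_\kappa x_\kappa\in\mathbb F^i$ and indices $t_1,\dots,t_\mu\in\mathbb F^e$. It determines the points
$$\pi_l=\bigl(t_l,A^{t_l}(u_{\alpha_l}),x_{\alpha_l}\bigr),\qquad \pi'_l=\bigl(t_l,A^{t_l}(u_{\beta_l}),x_{\beta_l}\bigr).$$
The instance is *proper* if the $\pi_l$ are pairwise distinct and differ from all the $\pi'_{l'}$. It is an *obstruction* to $\Phi$ if it is proper and $\Phi(\pi_l)=\Phi(\pi'_l)$ for all $l$.

Suppose that $\Lambda_i(W)>n|W|$ for a set $W$ of size $\kappa\le K$. Partition the points $(t,y,x)$ with $(y,x)\in Arg^t(W)$ according to $t$ and their value under $\Phi_i$. Select a representative of each class. There are $\Lambda_i(W)\ge\mu$ other points. Pairing $\mu$ of them with their representatives gives an obstruction. By Lemma A.1, it is therefore enough to find a map $\Phi_i$ without obstructions.

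*Over $\mathbb C$.* Fix a pattern. Its proper instances form a Zariski open subset of $\mathbb C^{i\kappa+e\mu}$. A polynomial of degree at most $2\mu-1$ can take arbitrary values on any $2\mu$ distinct points. For a proper instance, we can thus prescribe all the $\Phi(\pi_l)$ arbitrarily while setting all the $\Phi(\pi'_l)$ to zero. Consequently, the equations $\Phi(\pi_l)=\Phi(\pi'_l)$ impose $(e+1)\mu$ independent linear conditions on $\Phi\in V$.

The set of pairs $(\omega,\Phi)$ in which $\omega$ is an obstruction to $\Phi$ therefore has dimension at most
$$(i\kappa+e\mu)+\dim V-(e+1)\mu=\dim V+i\kappa-\mu<\dim V.$$
Its projection lies in a proper algebraic subset of $V$. Finitely many such subsets cannot contain all integer points. Hence some map with integer coefficients has no obstruction over $\mathbb C$.

*Over $\mathbb F_p$.* For a given integer map, the absence of obstructions is a universal sentence in the language of rings. The theory of algebraically closed fields of characteristic zero is complete and recursively axiomatized. By enumerating maps and formal proofs together, we find a map $\Phi_i$ and a proof of its sentence.

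This proof uses finitely many axioms of the form $1+\dots+1\ne0$. The sentence thus holds in the algebraic closure of $\mathbb F_p$ for all $p$ beyond a bound that can be read from the proof. Being universal, it also holds in $\mathbb F_p$. Take $p_0$ larger than the bounds for $i=1,\dots,n$. □

**Proof of Lemma 2.** Fix $i$ and a set $W\subseteq\Sigma^i$ of size $\kappa\in[K]$, and condition on the transitions in earlier positions. Reveal one at a time the values $A^t_i(y,x)$ for $(y,x)\in Arg^t(W)$. There are at most $h\kappa$ of them. Whatever has been revealed, the next value repeats an earlier value of the same automaton with probability at most $K/q$. The number of repetitions is $\Lambda_i(W)$. Hence
$$\Pr[\Lambda_i(W)>n\kappa]\le\binom{h\kappa}{n\kappa}\Bigl(\frac Kq\Bigr)^{n\kappa}\le\Bigl(\frac{3hK}{nq}\Bigr)^{n\kappa}\le(4n\nu)^{-n\kappa}.$$
There are at most $\nu^{n\kappa}$ choices of $W$. The hypothesis of Lemma A.1 thus fails with probability at most $n\sum_{\kappa\ge1}(4n)^{-n\kappa}\le1/16$. □

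### Proof of Proposition 1

**Item 1.** Let $x_1\cdots x_n$ list a clique, let $u_i=x_1\cdots x_i$, and put $S^*=\bigcup_{i\in[n]}tag(u_i)$. Fix a key $t$ and write $z_i=H^t(u_i)$. Rules (1)–(3) derive, in order of increasing $i$, all the atoms
$$st(t,i,z_i,A,A(u_i))\quad(0\le i\le n),\qquad paid(t,i,z_{i-1},x_i,j)\quad(1\le i\le n).$$
There are $(n+1)(m+D)$ atoms of the first kind and $nD$ of the second. One instance of (4) then derives $out(t)$.

**Item 2.** Let $|S|\le K$. Let $W_i$ be the set of words of length $i$ all of whose nonempty prefixes $v$ satisfy $tag(v)\subseteq S$. In particular, $W_0$ consists of the empty word.

Since the taggers are $K$-separating, the words of any $W\subseteq W_i$ with $i\ge1$ and $|W|\le K$ have in total
$$\sum_j|G^j(W)|\ge(D-n^2)|W|=2n^2|W|$$
distinct tags. A subset of size $K$ would have more than $|S|$ tags, so $|W_i|<K$. Words of different lengths have different tags. Hence
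$$|S|\ge2n^2\sum_{i=1}^n|W_i|.$$

Call a key $t$ *good* if $H^t$ is injective on each $W_i$. Since the hashers are $K$-separating, at most $n^2|W_i|$ of them fail to be injective on $W_i$. Thus, at most $|S|/2$ keys are not good. It remains to show that no good key belongs to $Out(S)$.

*Claim. If $t$ is good and $st(t,i,z,A,y)$ is derivable from the inputs in $S$, then some $u\in W_i$ satisfies $H^t(u)=z$ and $A(u)=y$.*

For $i=0$, take the empty word. For $i\ge1$, consider the instance of (3) that derives the atom, with $z,x,y$ named as in Definition 5. By induction, some $u\in W_{i-1}$ satisfies $H^t(u)=z$ and $A(u)=y$.

For each $j$, the atom $paid(t,i,z,x,j)$ comes from an instance of (2). By induction, some $v_j\in W_{i-1}$ satisfies $H^t(v_j)=z$ and $(i,j,G^j(v_jx))\in S$. As $t$ is good, $v_j=u$ for all $j$. Hence $tag(ux)\subseteq S$, and $ux\in W_i$ is the required word. This proves the claim.

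Now suppose that $out(t)$ is derived by (4) for a good key $t$. For every test $B$, the claim gives a word of $W_n$ with hash value $z$ on which $B$ reaches $1$. By injectivity, these words coincide. The common word lists an $n$-clique, a contradiction. □

### Proof of Proposition 2

**Lemma A.2.** *Let $P$ be definite. If $a$ has a support with $k$ rules, then $\bar a$ is false in the dual and has a justification of size at most $2k$. Conversely, if $\bar a$ is false in the dual and has a justification of size $k$, then $a$ has a support with at most $k$ rules.*

**Proof.** Given a support $Q$, let $X=\{\bar\rho,\overline{head(\rho)}\mid\rho\in Q\}$. Every rule of the dual with head in $X$ has a body atom in $X$, so all atoms of $X$ are false. Select the LCE $\{\bar\rho\}$ for $\overline{head(\rho)}$, and the LCE $\{\bar b\mid b\in body(\rho)\}$ for $\bar\rho$. The part reachable from $\bar a$ is a justification.

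Conversely, consider a justification of the false atom $\bar a$. Each node $\bar b$ heads exactly one rule of the dual, so its LCE is $\{\bar\rho\}$ for one rule $\rho$ with head $b$. The only LCE of $\bar\rho$ is $\{\bar b'\mid b'\in body(\rho)\}$. The selected rules form a support of $a$. □

Splitting preserves acyclicity, and it at most triples the size of a program. It turns a support into one with at most $\max(D,m)$ times as many rules. Conversely, a support of $goal$ in a split program contains a whole chain whenever it contains the last rule of that chain. It therefore gives a support in the original program with the same leaves. Together with Lemma A.2, this allows us to work with supports of $goal$ in the unsplit stack and loop programs.

The constants hidden below are computable from $n$ and $r$, and $C$ is chosen larger than all of them.

**Item 1.** We have $|T|=O(|Y|)$, and $Amp$ has size $O(|T|\,|Z|\,|Y|\,\nu)$. There are $O(R\,|T|^{r-1})$ copies and $|T|^r$ leaves. Taking the dual increases the size by at most a constant factor, and it produces a rule for every leaf. The rules can be listed directly from the transition tables.

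**Item 2.** Take $S^*$ from Proposition 1. For each sequence $\sigma$ over $S^*$ with $|\sigma|<r$, select the rule for $goal_\sigma$. In each copy of $Amp$ belonging to $\sigma$, select:

- the link rules for $in(s)$, for $s\in S^*$;
- the rules that Proposition 1 provides for $out(t)$, for $t\in S^*\cup\{t_0\}$.

Add the $(nD)^r$ leaves indexed by sequences over $S^*$. In both programs, this is a support of $goal$. It has $O(R)$ rules in the stack program, which is acyclic, and $O(1)$ rules in the loop program.

**Item 3.** Let $X$ be the set of heads of a support of $goal$. We show that, if $goal_\sigma\in X$ and $|\sigma|<r$, then $goal_{\sigma s}\in X$ for at least $K$ keys $s$. This yields at least $K^r$ leaves.

Consider any copy of $Amp$, and let $S$ be the set of keys whose input atoms in that copy belong to $X$. Since $Amp$ is acyclic, $out(t)\in X$ implies $t\in Out(S)$.

*Stack.* Let $S_\ell$ be this set for the copy $Amp_{\sigma,\ell}$. The links give $S_{\ell+1}\subseteq Out(S_\ell)$ and $t_0\in Out(S_R)$. If $|S_1|<K$, repeated use of Proposition 1 gives $|Out(S_R)|\le|S_1|/2^R<1$, a contradiction. So $|S_1|\ge K$, and $goal_{\sigma s}\in X$ for all $s\in S_1$.

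*Loop.* Let $S$ be the set for $Amp_\sigma$. The links give $S\cup\{t_0\}\subseteq Out(S)$. If $|S|\le K$, Proposition 1 gives $\max(|S|,1)\le|S|/2$, a contradiction. So $|S|>K$, and $goal_{\sigma s}\in X$ for all $s\in S$. □

### Proof of Theorem 2

**(b) implies (a).** We use the justifier only on acyclic programs with at most two atoms per body. Given a graph and $n\ge2$, let $r=1$ and compute $C$ from Proposition 2. Search for an $R\ge1$ with $g(CR)<2^R$. The search ends because $g(k)=2^{o(k)}$. Put $K=2^R$.

Apply Lemma 1 with $e=1$ and with $e=3$, and let $p_0$ be the larger of the two bounds. Choose a prime $p$ between $\max(p_0,\nu,nD)$ and twice that number. Add isolated vertices so that $\Sigma=\mathbb F_p$.

As taggers, take $D$ members of the first family, so that $|Y|=p^2$. Then $|T|=nDp^2\le p^3$, and we can take $|T|$ members of the second family as hashers, with $|Z|=p^4$. The program $P^{why}$ has size at most $CRp^9$. The whole construction takes time $f(n)\nu^{O(1)}$ for a computable $f$.

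Accept if $goal$ is true and the justifier returns a graph of size less than $K$. If there is an $n$-clique, the output has size at most $g(CR)<K$. If there is none, Proposition 2 excludes acceptance. Hence FPT = W[1].

**(c) implies (a).** Proceed in the same way with $P^{not}$, choosing $R$ so that $g(C)<2^R$. Accept if $\overline{goal}$ is false and the output has size less than $K$.

The converse implications use the following lemma.

**Lemma A.3.** *Assume FPT = W[1]. Given a definite program, an atom $a$, and $c$, one can find a smallest derivation of $a$, or report that none has at most $c$ rules, in time $f(c)N^{O(1)}$ for a computable $f$. The same holds for supports.*

**Proof.** For $l=1,\dots,c$, try all sequences $E_1,\dots,E_l$ of subsets of $[l]$. For derivations, require $E_i\subseteq[i-1]$. We look for rules $\rho_1,\dots,\rho_l$ with distinct heads such that $head(\rho_l)=a$ and $body(\rho_i)=\{head(\rho_j)\mid j\in E_i\}$.

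Create a vertex $(i,\rho)$ whenever

- $|body(\rho)|=|E_i|$;
- $head(\rho)\in body(\rho)$, if $i\in E_i$;
- $head(\rho)=a$, if $i=l$.

Join $(i,\rho)$ and $(j,\rho')$ whenever

- $i\ne j$ and the two heads differ;
- $head(\rho')\in body(\rho)$, if $j\in E_i$;
- $head(\rho)\in body(\rho')$, if $i\in E_j$.

The required sequences of rules are exactly the $l$-cliques of this graph, which has at most $cN$ vertices. A clique can be found with the decision algorithm, by deleting vertices as long as a clique remains. □

We may assume that $f$ is increasing and time-constructible, with $f(c)\ge c$. Let $c(N)$ be the largest $c$ with $f(c)\le N$, or $1$ if there is none. This function is nondecreasing, unbounded, and computable in time polynomial in $N$. With $c=c(N)$, the searches of Lemma A.3 take polynomial time.

**(a) implies (b).** Let $k=js(P,a)$ and $c=c(N)$. If $k\le c$, Lemma A.3 finds an optimal justification. Otherwise, run the algorithm of Theorem 1, performing its searches with Lemma A.3. Since $k\le N$, we have $c(k)\le c<k$. In both cases, the output has size at most
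$$g_0(k)=\max\Bigl(k,\ \max_{c(k)\le c\le k}(4c^2)^{\lceil k/c\rceil}\Bigr).$$
For $c\le k$, we have $\log(4c^2)^{\lceil k/c\rceil}\le4k\log(2c)/c$. Since $c(k)$ tends to infinity, $g_0(k)=2^{o(k)}$. The function $g(k)=\max_{j\le k}g_0(j)$ is a computable guarantee, and it is still $2^{o(k)}$.

**(a) implies (c).** Form the definite program with a rule $b\leftarrow S$ for each false atom $b$ and each LCE $S$ of $b$. It has polynomial size, since $|S|\le2$. The justifications of $a$ correspond to its supports in this program without unreachable rules.

If $k\le c(N)$, Lemma A.3 finds an optimal one. Otherwise $N<f(k)$, and we return an arbitrary justification, which has size at most $N$. Thus, $f$ is a guarantee. □

### Proof of Theorem 3

For the third task, let $P^{asm}$ be obtained from $P^{why}$ by deleting the leaves and adding
$$goal_\sigma\leftarrow\mathit{not}\ \mathit{off}_\sigma.\qquad \mathit{off}_\sigma\leftarrow\mathit{not}\ goal.\qquad(\sigma\in T^r)$$
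together with $goal\leftarrow\mathit{not}\ goal$. Its size is within a constant factor of that of $P^{why}$. For $F\subseteq T^r$, let $L_F$ be the least model of $P^{why}$ when only the leaves indexed by $F$ are retained.

**Lemma A.4.** *Suppose that $goal\in M=lm(P^{why})$. Then $M$ is the unique answer set of $P^{asm}$. Its assumptions are exactly the sets $U_F=\{\mathit{off}_\sigma\mid\sigma\in F\}$ with $goal\in L_F$.*

**Proof.** Every answer set contains $goal$, because of the last rule. It therefore contains no $\mathit{off}$ atom, and its reduct is $P^{why}$. So it equals $M$, and $M$ is indeed an answer set.

Delete the rules with heads in $U_F$. Let $\Gamma$ refer to the resulting program, and let $I$ be the least fixpoint of $\Gamma^2$.

*Case 1: $goal\notin L_F$.* Then $\Gamma(L_F)$ contains $goal$, and it contains $\mathit{off}_\sigma$ exactly for $\sigma\notin F$. Hence $\Gamma^2(L_F)=L_F$. It follows that $I\subseteq L_F$, so $goal\notin I$ and the well-founded model is not $M$.

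*Case 2: $goal\in L_F$.* No value of $\Gamma$ meets $U_F$, so $I=\Gamma^2(I)\supseteq L_F$ contains $goal$. Then $\Gamma(I)$ contains no $\mathit{off}$ atom, and neither does its subset $I$. The reduct w.r.t. $I$ is thus $P^{why}$. We obtain $\Gamma(I)=M$ and $I=\Gamma(M)=M$.

It remains to identify the tentative assumptions. Without inputs, an amplifier derives no $paid$ atom and hence no output, so $goal\notin L_\emptyset$. Case 1 with $F=\emptyset$ shows that every $\mathit{off}_\sigma$ lies in $\Gamma(I)\setminus I$, that is, it is undefined in the well-founded model of $P^{asm}$. The only other negated atom is $goal$, which is true. The tentative assumptions are therefore exactly the $\mathit{off}$ atoms. □

Suppose that a polynomial-time algorithm $J$ violates Theorem 3 for one of the tasks. Then, for every $C$, its output has size less than $N^{1-\varepsilon}$ on all sufficiently large inputs satisfying the bound in the table. Choose $r$ such that
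$$(1-\varepsilon)(r^2+4r+5)\le r^2.$$

Fix $n\ge2$. Given a graph, add isolated vertices so that $\nu$ is a power of two. Put $K=\nu^r$ and $R=r\log\nu$. Choose taggers and hashers at random, in each case with the least power of two allowed by Lemma 2 as the number of states. With probability at least $7/8$, both families are $K$-separating.

We have $K\le|Y|=O(\nu^{r+1})$ and $|Z|=O(\nu^{2r+2})$. Build $P^{why}$, $P^{not}$, or $P^{asm}$, according to the task. By Proposition 2, for large $\nu$ its size satisfies
$$\nu^{r^2}\le N\le\nu^{r^2+4r+5}.$$
In particular, $R\le\log N$ and $N^{1-\varepsilon}\le K^r$.

For tasks 1 and 3, reject if $goal\notin lm(P^{why})$. For task 2, reject if $\overline{goal}\in lm(P^{not})$. Otherwise run $J$, and accept exactly when its output has size less than $K^r$.

- If there is an $n$-clique, Proposition 2 and Lemma A.4 show that the bound in the table holds, with $C$ depending only on $n$ and $r$. For large $\nu$, we always accept.
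- If there is none and both families are $K$-separating, the same results show that every possible output has size at least $K^r$. We reject with probability at least $7/8$.

The finitely many smaller graphs are handled by exhaustive search. The running time is $O(\nu^d)$, where $d$ depends on $J$ and $r$ but not on $n$. This contradicts RC. □
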